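\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}
\title{On the Optimality of Non-increasing Thresholds for Event-triggered Communication Driven by Cumulative Innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers remote estimation of a linear Gaussian system whose sensor runs a steady-state Kalman filter and transmits when the normalized innovation energy accumulated since its last transmission exceeds a time-varying threshold. Bian, Chen and Li optimized these thresholds numerically under the assumption that they do not increase between transmissions. We ask when that assumption costs nothing. Suppose that the innovation has dimension at least two and that the mean square error caused by one unreported innovation is a convex function of its age, as it is for all normal system matrices and for double integrators. We prove that, for the discounted cost, the assumption costs nothing if and only if this error does not decrease in its first step. In that case we give the optimum over all threshold policies of the scheme, for both discounted and average cost, in closed form up to one scalar equation. The proof rests on a comparison inequality for chi-square walks conditioned to stay below a barrier. Counterexamples show that neither convexity nor the dimension condition can be dropped. For every Schur stable system, the assumption strictly increases the optimal discounted cost.
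\end{abstract}

\section{Introduction}

A networked sensor with little energy or bandwidth has to choose which of its data to send. Event-triggered communication (ETC) makes this choice online, and it can outperform periodic transmission at the same rate \cite{astrom}. Silence then carries information. This usually makes the minimum mean square error (MMSE) estimator hard to evaluate and the trigger hard to optimize.

Several triggers have been designed to keep the estimator tractable. The authors of \cite{wu} thresholded a normalized measurement innovation and used a Gaussian approximation. The randomized trigger of \cite{han} keeps the posterior exactly Gaussian. In \cite{bian2018,bian2023}, the sensor monitors the innovation accumulated since its last transmission, which yields an exact MMSE estimator with guaranteed stability.

Other work seeks the best trigger when each transmission has a price. The optimal trigger for a Kalman-like estimator was characterized by dynamic programming in \cite{xu}. Joint design of trigger and estimator for first-order systems was treated in \cite{lipsa,molin}, and threshold structure for variance-based triggers was proved in \cite{leong}. The work closest to ours is that of Bian, Chen and Li \cite{source}, who gave the cumulative innovation scheme time-varying thresholds and derived its MMSE estimator. For general thresholds the cost involves nested integrals, and they bounded it from above. To optimize, they assumed that the thresholds do not increase between transmissions \cite[Assumption 3]{source}. This leads to a Markov decision process (MDP), which they truncated, discretized and solved by value iteration.

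This paper asks whether the optimum under that assumption is the true optimum of the scheme. To our knowledge the question has not been studied. There is a reason for doubt even when the system is unstable. Old innovations then do the most harm, but the sensor keeps only the total energy and forgets when it arrived. A low threshold followed by a higher one guarantees that the old innovations are small while tolerating recent ones. Non-increasing thresholds cannot do this.

The answer is expressed through the weights $w_i$, where $w_i$ is the mean square error, per unit of energy, caused by an unreported innovation of age $i$. Throughout, the local filter is in steady state, and optimality refers to the threshold policies of the scheme in \cite{source}, not to arbitrary triggers. We make three contributions.

1) If the innovation dimension $n$ is at least two and $w$ is convex and non-decreasing, then the thresholds $\delta_j=j\lambda/(w_0+\dots+w_{j-1})$, where $j$ is the elapsed time, are optimal among all threshold policies. The constant $\lambda$ is the optimal cost and solves one scalar equation. This holds for discounted and average cost, without monotonicity assumption, truncation or discretization.

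2) For any $n$ and any transmission price, non-increasing thresholds are strictly suboptimal for the discounted cost unless the running means of $w$ are non-decreasing. This applies to all Schur stable systems. For $n\ge2$ and convex $w$, it shows that the assumption costs nothing exactly when $w_1\ge w_0$.

3) Growth of the weights alone is not sufficient. For every $n$ we construct a system with non-decreasing $w$ for which a non-monotone policy is strictly better at some price. For $n=1$ we construct one with $w$ convex and increasing.

Section II states the model and the problem. Section III reduces the problem to one transmission cycle and treats non-increasing thresholds. Section IV proves the comparison inequality. Section V contains the optimality results and the counterexamples. Section VI revisits the example of \cite{source}.

Notation: $A'$ and $\tr(A)$ are the transpose and the trace of $A$. We write $a^+=\max(a,0)$, and $\ind(B)$ is the indicator of an event $B$. The symbol $\chi^2_n$ stands for a chi-square variable with $n$ degrees of freedom. A sequence is convex if its increments are non-decreasing. A function of several variables is non-decreasing if it is so in each variable.

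\section{System model}

We use the model of \cite{source}:
\begin{equation}
x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+\nu_k,\qquad x_k\in\mathbb{R}^d .
\end{equation}

\begin{assumption}\label{a1}
The state $x_0$ is Gaussian, and $\omega$ and $\nu$ are zero-mean Gaussian white noises with covariances $Q$ and $R>0$. The three are independent, and $(A,C)$ is observable.
\end{assumption}

\begin{assumption}\label{a2}
The Kalman filter at the sensor is in steady state, with prior covariance $\hat P$ and posterior covariance $\bar P\neq\hat P$. A transmission occurs at time $0$.
\end{assumption}

Both assumptions are in force throughout. Let $\Sigma=\hat P-\bar P$, let $n=\operatorname{rank}\Sigma$, and write $\Sigma=KK'$ with $K\in\mathbb{R}^{d\times n}$. The local estimate obeys $\hat x^L_k=A\hat x^L_{k-1}+K\epsilon_k$, where the normalized innovations $\epsilon_k$ are i.i.d.\ $\mathcal N(0,I_n)$. Define
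\begin{equation}\label{weights}
w_i=\frac1n\tr\big(A^i\Sigma (A^i)'\big)\quad(i\ge0),\qquad
\bar w_j=\frac1j\sum_{i=0}^{j-1}w_i\quad(j\ge1).
\end{equation}
Note that $w_0>0$.

Let $\gamma_k=1$ if $\hat x^L_k$ is sent at time $k$, and $\gamma_k=0$ otherwise. A transmission at time $t$ starts a \emph{cycle}, in which we put
\[
u_i=\|\epsilon_{t+i}\|^2,\qquad S_j=u_1+\dots+u_j .
\]
The cycle uses a sequence $\delta=(\delta_1,\delta_2,\dots)$ with entries in $[0,\infty]$. The next transmission occurs at time $t+j$ for the first $j$ with $S_j>\delta_j$. Thus the sensor stays silent for the first $j$ steps on the event
\[
B_j=\{S_1\le\delta_1,\dots,S_j\le\delta_j\},
\]
and $B_0$ is the sure event.

A \emph{policy} selects $\delta$ at the start of each cycle, using the information at the remote center and possibly a shared random seed independent of the system. The center observes only silence during a cycle, so this includes thresholds chosen step by step from its information. A policy is \emph{stationary} if it always selects the same $\delta$. It is \emph{monotone} if it selects only non-increasing sequences, as required in \cite[Assumption 3]{source}.

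Let $P_k$ be the MSE matrix of the remote MMSE estimator, and let $\kappa>0$ be the price of a transmission. The stage cost is $g_k=\tr(P_k-\bar P)+\kappa\gamma_k\ge0$.

\smallskip
\noindent\emph{Problem 1.} Over all policies, minimize the discounted cost or the average cost,
\begin{equation}\label{cost}
\Lambda_\alpha=(1-\alpha)\,\E\sum_{k\ge0}\alpha^kg_k\quad(0<\alpha<1),\qquad
\Lambda_1=\limsup_{T\to\infty}\frac1T\,\E\sum_{k<T}g_k .
\end{equation}
These are increasing affine functions of the criteria in \cite{source}. We address two questions.

1) When does a monotone policy solve Problem 1?

2) When one does, what are its thresholds?

\section{The cost of a cycle}

Define the weighted energy and the gain of a cycle by
\begin{equation}
Y_j=\sum_{i=1}^jw_{j-i}u_i,\qquad
G_\lambda(\delta)=\sum_{j\ge1}\alpha^j\,\E[(\lambda-Y_j)\ind(B_j)].
\end{equation}
The next lemma combines the estimator of \cite[Theorem 1]{source} with the usual parametrization of a ratio objective \cite{dinkelbach}.

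\begin{lemma}\label{renewal}
Let $0<\alpha<1$ and $\lambda>0$.

1) The stationary policy $\delta$ has cost
\begin{equation}\label{ratio}
\Lambda_\alpha(\delta)=\frac{\kappa+\sum_{j\ge1}\alpha^j\E[Y_j\ind(B_j)]}{1+\sum_{j\ge1}\alpha^j\Pr(B_j)} .
\end{equation}
Hence $\Lambda_\alpha(\delta)-\lambda$ has the sign of $\kappa-\lambda-G_\lambda(\delta)$. The same holds for $\alpha=1$ if the denominator is finite.

2) If every sequence selected by a policy satisfies $\lambda+G_\lambda(\delta)\le\kappa$, then $\Lambda_\alpha\ge\lambda$. Equality holds if and only if, almost surely, every selected sequence satisfies $\lambda+G_\lambda(\delta)=\kappa$.
\end{lemma}

\pf Consider a cycle that starts at $t$. The innovations after $t$ are independent of the past. Given their norms, their directions are independent and uniform, and $B_j$ depends only on the norms. So on $B_j$ the remote estimate is $A^j\hat x^L_t$, and
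\[
\E\big[\|\hat x^L_{t+j}-A^j\hat x^L_t\|^2\,\big|\,u_1,\dots,u_j\big]=Y_j .
\]
The local error is independent of the measurements up to that time and has covariance $\bar P$. Hence $g_t=\kappa$, and $g_{t+j}=\E[Y_j|B_j]$ on $B_j$. Grouping the terms of \eqref{cost} by cycles, which is allowed since $g_k\ge0$, gives
\[
\Lambda_\alpha-\lambda=(1-\alpha)\,\E\sum_{t:\gamma_t=1}\alpha^t\big(\kappa-\lambda-G_\lambda(\delta^{(t)})\big),
\]
where $\delta^{(t)}$ is the sequence selected at $t$. This proves 2). For a stationary policy, comparing the constant terms and the coefficients of $\lambda$ gives \eqref{ratio}. For $\alpha=1$, \eqref{ratio} is the renewal reward theorem. \epf

If $\delta_1\ge\dots\ge\delta_j$, then $B_j=\{S_j\le\delta_j\}$. Exchangeability gives $\E[Y_j|S_j]=\bar w_jS_j$, so
\begin{equation}\label{termwise}
\E[(\lambda-Y_j)\ind(B_j)]=\E[(\lambda-\bar w_jS_j)\ind(S_j\le\delta_j)]\le\E(\lambda-\bar w_jS_j)^+ ,
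\end{equation}
with equality if and only if $\delta_j=\lambda/\bar w_j$.

\begin{proposition}\label{mono}
Let $\bar w$ be non-decreasing and $0<\alpha\le1$. The equation
\begin{equation}\label{root}
\lambda+\sum_{j\ge1}\alpha^j\,\E\big(\lambda-\bar w_j\chi^2_{jn}\big)^+=\kappa
\end{equation}
has a unique positive root $\lambda_\alpha$. The least cost of a monotone policy is $\lambda_\alpha$, and it is attained by the stationary policy
\begin{equation}\label{star}
\delta^*_j=\lambda_\alpha/\bar w_j .
\end{equation}
\end{proposition}

\pf The $j$th term of the series is at most $\lambda\Pr(\chi^2_{jn}\le\lambda/w_0)$, which is summable. So the left side of \eqref{root} is continuous in $(\alpha,\lambda)$, and it increases strictly from $0$ to $\infty$ in $\lambda$. The root therefore exists, is unique, and is continuous in $\alpha$.

The sequence $\delta^*$ is non-increasing. By \eqref{termwise} and Lemma \ref{renewal} its cost is $\lambda_\alpha$, and for $\alpha<1$ no monotone policy costs less. For $\alpha=1$ we use the Abelian inequality for non-negative stage costs:
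\begin{equation}\label{abel}
\Lambda_1\ge\limsup_{\alpha\uparrow1}\Lambda_\alpha\ge\lim_{\alpha\uparrow1}\lambda_\alpha=\lambda_1 .
\end{equation}
\epf

Rule \eqref{star} stays silent as long as $\E[Y_j|S_j]\le\lambda_\alpha$. It resembles the one-step rule in the monotone case of optimal stopping \cite{chow}. That theory does not apply here, since the sensor forgets $S_1,\dots,S_{j-1}$. For general thresholds, early tests change the conditional law of $Y_j$ given $S_j$, and the bound \eqref{termwise} can fail.

\section{A comparison inequality for the silent walk}

This section bounds how much early thresholds can reduce later errors.

Put $s=n/2$. Given $S_j=v$, the vector $(u_1,\dots,u_j)/v$ has the Dirichlet law with all parameters equal to $s$. Let $\delta_1,\dots,\delta_{j-1}$ be positive, and let $f_j$ be the density of $S_j$ restricted to $B_{j-1}$. By dominated convergence, $f_j(v)$ and $\E[u_i\,|\,S_j=v,B_{j-1}]$ are continuous in $v>0$. Also, $f_j(v)>0$.

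We need the following standard form of the FKG inequality. It is the only place where $n\ge2$ enters the proof of Lemma \ref{mobius}.

\begin{lemma}\label{fkg}
Let $s\ge1$, and consider a probability density proportional to
\[
\prod_{i=1}^N(\xi_i-\xi_{i-1})^{s-1}\psi_i(\xi_i)\qquad\text{on }0=\xi_0<\xi_1<\dots<\xi_N,
\]
with $\psi_i\ge0$. If it is multiplied by a non-negative non-decreasing function and renormalized, the mean of every bounded non-decreasing function does not decrease. For a non-increasing multiplier, that mean does not increase.
\end{lemma}

\pf The function $v^{s-1}\ind(v>0)$ is log-concave. Hence the density $f$ satisfies $f(\xi\vee\xi')f(\xi\wedge\xi')\ge f(\xi)f(\xi')$, with coordinatewise maximum and minimum. Under any density with this property, two non-decreasing functions have non-negative covariance \cite{karlin}. \epf

Fix $m\ge1$, $b\in(0,\infty)$ and positive thresholds $\delta_1,\dots,\delta_{m-1}$. For an integer $r\ge0$, define the mean profile of a silent walk that reaches $b$ in $m+r$ steps:
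\[
\rho_r(i)=\frac1b\,\E[S_i\,|\,S_{m+r}=b,\ B_{m-1}],\qquad 0\le i\le m+r .
\]
Set $\rho_r(i)=0$ for $i<0$ and $\rho_r(i)=1$ for $i>m+r$. Let
\[
H_r(p)=\sum_{i\le p}\rho_r(i).
\]
The sequence $H_r$ is convex because $\rho_r$ is non-decreasing. The variables $u_m,\dots,u_{m+r}$ remain exchangeable under the conditioning, so $\rho_r$ is affine on $[m-1,m+r]$.

\begin{lemma}\label{mobius}
If $n\ge2$, $r\ge1$ and $p\le m-1$, then
\begin{equation}\label{key}
2H_r(p)+r\rho_r(p)\ge2H_0(p).
\end{equation}
\end{lemma}

\pf Both sides vanish for $p\le0$, so let $1\le p\le m-1$. Put $a_i=\min(\delta_i/b,1)$, $\xi_0=0$, $\xi_m=1$, and
\[
F(\xi)=\prod_{i=1}^m(\xi_i-\xi_{i-1})^{s-1},\qquad
\Omega=\{0<\xi_1<\dots<\xi_{m-1}<1:\ \xi_i\le a_i\text{ for all }i<m\}.
\]
Let $\mu_r$ be the law of $(S_1,\dots,S_{m-1})/b$ given $S_{m+r}=b$ and $B_{m-1}$. Its density on $\Omega$ is proportional to $F(\xi)(1-\xi_{m-1})^{rs}$. For $\theta\in\{0,r\}$, let $\sigma_\theta$ be the law on $\Omega$ with density proportional to $F(\xi)(1-\xi_p)^{\theta s}$. Thus $\sigma_0=\mu_0$. With
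\[
\Psi(\xi)=2\sum_{i=1}^p\xi_i+r\xi_p,
\]
the left side of \eqref{key} is $\E_{\mu_r}\Psi$. We show that $\E_{\mu_r}\Psi\ge\E_{\sigma_r}\Psi\ge2H_0(p)$.

\emph{Step 1: $\E_{\sigma_r}\Psi\ge2H_0(p)$.} For $\eta\ge0$ consider the M\"obius map
\[
\phi(v)=\frac{v}{q(v)},\qquad q(v)=1+\eta(1-v).
\]
It is an increasing bijection of $[0,1]$ with $\phi(v)\le v$, and it satisfies the classical identities
\[
\phi(v)-\phi(z)=\frac{(1+\eta)(v-z)}{q(v)q(z)},\qquad
\dot\phi(v):=\frac{d\phi}{dv}=\frac{1+\eta}{q(v)^2}.
\]
Apply $\phi$ to each coordinate. Since $q(0)=1+\eta$ and $q(1)=1$,
\[
F(\phi(\xi))=F(\xi)\prod_{i=1}^{m-1}\dot\phi(\xi_i)^{s-1},\qquad
1-\phi(\xi_p)=\frac{1+\eta}{q(\xi_p)}\,(1-\xi_p).
\]
The image of $\Omega$ is $\Omega_\eta=\{\xi\in\Omega:\xi_i\le\phi(a_i)\text{ for all }i<m\}$. A change of variables gives
\[
\sigma_\theta(\Omega_\eta)=\E_{\sigma_\theta}\bigg[\Big(\frac{1+\eta}{q(\xi_p)}\Big)^{\theta s}\ \prod_{i=1}^{m-1}\Big(\frac{1+\eta}{q(\xi_i)^2}\Big)^{s}\bigg].
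\]
The integrand is smooth in $\eta$, uniformly in $\xi$. Therefore
\begin{equation}\label{deriv}
\frac{d}{d\eta}\sigma_\theta(\Omega_\eta)\Big|_{\eta=0+}
=s\,\E_{\sigma_\theta}\Big[\theta\xi_p+\sum_{i=1}^{m-1}(2\xi_i-1)\Big].
\end{equation}
The law $\sigma_r$ is obtained from $\sigma_0$ by a non-increasing multiplier. Lemma \ref{fkg} gives
\[
\sigma_r(\Omega_\eta)\ge\sigma_0(\Omega_\eta),\qquad \E_{\sigma_r}\xi_i\le\E_{\sigma_0}\xi_i .
\]
Both probabilities equal $1$ at $\eta=0$. So \eqref{deriv} is at least as large for $\theta=r$ as for $\theta=0$, that is,
\[
\E_{\sigma_r}\Psi\ge2H_0(p)+2\sum_{i=p+1}^{m-1}\big(\E_{\sigma_0}\xi_i-\E_{\sigma_r}\xi_i\big)\ge2H_0(p).
\]

\emph{Step 2: $\E_{\mu_r}\Psi\ge\E_{\sigma_r}\Psi$.} If $p=m-1$, the two laws coincide. Otherwise put $z_i=(\xi_i-\xi_p)/(1-\xi_p)$ for $p\le i\le m$. Then $\mu_r$ is obtained from $\sigma_r$ by the multiplier $(1-z_{m-1})^{rs}$. Under $\sigma_r$, given $\xi_1,\dots,\xi_p$, the vector $(z_{p+1},\dots,z_{m-1})$ has density proportional to $\prod_{i=p+1}^m(z_i-z_{i-1})^{s-1}$, restricted by
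\[
z_i\le1-\frac{1-a_i}{1-\xi_p},\qquad p<i<m .
\]
These restrictions depend only on $\xi_p$, and they tighten as $\xi_p$ grows. Tightening them multiplies the density by a non-increasing indicator. By Lemma \ref{fkg},
\[
\Gamma(\xi_p)=\E_{\sigma_r}\big[(1-z_{m-1})^{rs}\,\big|\,\xi_1,\dots,\xi_p\big]
\]
is non-decreasing. As $\Psi$ depends only on $\xi_1,\dots,\xi_p$, one more use of Lemma \ref{fkg} gives
\[
\E_{\mu_r}\Psi=\frac{\E_{\sigma_r}[\Psi\,\Gamma(\xi_p)]}{\E_{\sigma_r}\Gamma(\xi_p)}\ge\E_{\sigma_r}\Psi .
\]
\epf

For $j\ge m$ define
\begin{equation}\label{cj}
c_j=\sum_{i=1}^mw_{j-i}\,\E[u_i\,|\,S_m=b,\ B_{m-1}].
\end{equation}
This is the error that the first $m$ innovations cause at step $j$, for a silent walk with $S_m=b$.

\begin{theorem}\label{compare}
Let $n\ge2$, and let $w$ be convex and non-decreasing. Let $\delta_m=b$, $r\ge1$, $l=m+r$ and $h\ge0$. Then
\begin{equation}\label{cmp}
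\E[Y_l\,|\,S_l=b+h,\ B_m]\ \ge\ \bar w_rh+\frac1{r+1}\sum_{j=m}^lc_j .
\end{equation}
\end{theorem}

\pf \emph{Step 1: reduction to $h=0$.} By exchangeability of $u_{m+1},\dots,u_l$ and summation by parts,
\[
\E[Y_l\,|\,S_1,\dots,S_m,S_l]=\bar w_rS_l+\Big\{\sum_{i=1}^{m-1}(w_{l-i}-w_{l-i-1})S_i+(w_r-\bar w_r)S_m\Big\}.
\]
The expression in braces is non-decreasing in $(S_1,\dots,S_m)$. Given $B_m$, replacing $S_l=b$ by $S_l=b+h$ multiplies the density of this vector by a constant times
\[
\Big(\frac{b+h-S_m}{b-S_m}\Big)^{rs-1},
\]
which is non-decreasing because $rs\ge1$. By Lemma \ref{fkg}, the left side of \eqref{cmp} exceeds its value at $h=0$ by at least $\bar w_rh$. So let $h=0$. Then $B_m$ may be replaced by $B_{m-1}$.

\emph{Step 2: reduction to the profiles.} Both sides of \eqref{cmp} are linear in $w$, and they agree for constant $w$. On $\{0,\dots,l-1\}$, the sequence $w$ is a constant plus a non-negative combination of the sequences $i\mapsto(i-a)^+$ with $0\le a\le l-2$. For such a sequence,
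\[
Y_l=S_1+\dots+S_{l-1-a},\qquad c_j=bH_0(j-1-a).
\]
It therefore suffices to prove
\begin{equation}\label{Dp}
D(p):=H_r(p)-\frac1{r+1}\sum_{i=0}^rH_0(p-i)\ge0\qquad\text{for }p\le l-1 .
\end{equation}

\emph{Step 3: $p\le m-1$.} Put $\beta=r/(r+2)$. Since $\rho_r(p)=H_r(p)-H_r(p-1)$, Lemma \ref{mobius} reads
\[
H_r(p)\ge(1-\beta)H_0(p)+\beta H_r(p-1).
\]
Iterating, we get
\[
D(p)\ge\sum_{i\ge0}\pi_iH_0(p-i),\qquad \pi_i=(1-\beta)\beta^i-\frac{\ind(i\le r)}{r+1}.
\]
We finish with the sign-change argument of \cite{novikoff}. The geometric and the uniform law in $\pi$ both have mean $r/2$, so $\sum\pi_i=\sum i\pi_i=0$. The set where $\pi_i<0$ is an interval $[i_0,r]$. Let $\ell$ be the affine function that agrees with the convex sequence $i\mapsto H_0(p-i)$ at $i_0$ and at $r+1$. Then $\pi_i\,(H_0(p-i)-\ell(i))\ge0$ for every $i$. Summing over $i$ gives $D(p)\ge0$.

\emph{Step 4: $m\le p\le l-1$.} Since $\rho_r$ is affine on $[m-1,l]$ and $\rho_0(i)=1$ for $i\ge m$,
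\begin{align*}
H_r(l-1)&=H_r(m-1)+\frac r2\big(\rho_r(m-1)+1\big),\\
\frac1{r+1}\sum_{i=0}^rH_0(l-1-i)&=H_0(m-1)+\frac r2 .
\end{align*}
Lemma \ref{mobius} with $p=m-1$ now gives $D(l-1)\ge0$. Consider the increments
\[
e(p)=D(p)-D(p-1)=\rho_r(p)-\frac1{r+1}\sum_{i=0}^r\rho_0(p-i),\qquad m\le p\le l .
\]
The first term is affine in $p$. The sum is concave in $p$, since its increments $1-\rho_0(p-r-1)$ are non-increasing. So $e$ is convex. Also $e(l)=0$, so the set where $e\le0$ is an interval ending at $l$. Thus on $[m-1,l]$ the sequence $D$ is first non-decreasing and then non-increasing, and its minimum is at an endpoint. We have shown that $D(m-1)\ge0$ and $D(l)=D(l-1)\ge0$. This proves \eqref{Dp}. \epf

Equality holds in \eqref{cmp} if $h=0$, $w$ is affine and $\delta_1,\dots,\delta_{m-1}\ge b$.

\section{The optimal thresholds}

We first prove that \eqref{star} is optimal under the hypotheses of Theorem \ref{compare}. We then give a necessary condition, and finally the counterexamples.

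\subsection{Optimality among all threshold policies}

\begin{lemma}\label{finite}
Let $n\ge2$, and let $w$ be convex and non-decreasing. For every $\lambda>0$ and $T\ge1$,
\[
V_T(\delta):=\sum_{j=1}^T\E[(\lambda-Y_j)\ind(B_j)]\le\sum_{j=1}^T\E(\lambda-\bar w_jS_j)^+ ,
\]
with equality if and only if $\delta_j=\lambda/\bar w_j$ for all $j\le T$.
\end{lemma}

\pf The function $V_T$ is continuous on the compact set $[0,\infty]^T$. Let $\delta$ be any maximizer. Since $\lambda/\bar w_j$ is non-increasing, by \eqref{termwise} it suffices to show that $\delta$ is non-increasing.

\emph{Step 1: the maximizer is interior.} Suppose that $\delta_j$ is the first zero entry, so that the terms from $j$ on vanish. Replace $\delta_j$ by a positive number below $\lambda/w_{j-1}$, and set the later entries to zero. This strictly increases $V_T$. Hence all entries are positive.

Next suppose that $\delta_j>\lambda/w_0$. Lowering it to $\lambda/w_0$ removes only contributions with $i\ge j$ and $Y_i\ge w_0S_j>\lambda$, and it removes some with positive probability. This also increases $V_T$. Hence all entries are finite.

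\emph{Step 2: first-order conditions.} As a function of $\delta_j$ alone, $V_T$ equals a constant plus $\int_0^{\delta_j}f_j(v)M_j(v)\,dv$, where
\[
M_j(v)=\sum_{l=j}^T\E\big[(\lambda-Y_l)\,\ind(S_i\le\delta_i\text{ for }j<i\le l)\ \big|\ S_j=v,\ B_{j-1}\big].
\]
The increments after $j$ are independent of the conditioning and have densities, so $M_j$ is continuous. As $f_j>0$,
\begin{equation}\label{foc}
M_j(\delta_j)=0,\qquad 1\le j\le T .
\end{equation}

\emph{Step 3: there is no last ascent.} Suppose that $\delta$ is not non-increasing. Choose $m$ with
\[
b:=\delta_m<\delta_{m+1},\qquad \delta_{m+1}\ge\dots\ge\delta_T .
\]
Put $h_r=\delta_{m+r}-b$, and let $N\ge1$ be the last $r\le T-m$ with $h_r>0$.

Take $1\le r\le N$ and $l=m+r$. If $S_l=\delta_l$, the tests strictly between $m$ and $l$ are passed automatically, and the test at $l+1$, if there is one, fails almost surely. So \eqref{foc} at $l$ says that $\lambda=\E[Y_l\,|\,S_l=b+h_r,B_m]$. Theorem \ref{compare} yields
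\begin{equation}\label{budget}
\sum_{i=0}^r(\lambda-c_{m+i})\ge(r+1)\bar w_rh_r,\qquad 1\le r\le N .
\end{equation}
Since $c_{m+1}\ge c_m$, the case $r=1$ also gives $\lambda>c_m$.

We now evaluate $M_m(b)$. Let $U_i=S_{m+i}-S_m$. Given $S_m=b$, the tests at $m+1,\dots,m+i$ are all passed exactly when $U_i\le h_i$, because $h$ is non-increasing. For $i>N$ this event is null. Given $U_i$, the innovations after $m$ contribute $\bar w_iU_i$ to the mean of $Y_{m+i}$, and the first $m$ contribute $c_{m+i}$. Let $L$ be the largest $i\le N$ with $U_i\le h_i$, and put $L=0$ if there is none. Then $U_i\le h_i$ exactly when $i\le L$, and
\[
M_m(b)=\E\Big[\sum_{i=0}^L(\lambda-c_{m+i})-\sum_{i=1}^L\bar w_iU_i\Big].
\]
If $L=0$, the bracket is $\lambda-c_m>0$. If $L=r\ge1$, then $\bar w_iU_i\le\bar w_rh_r$ for all $i\le r$, and by \eqref{budget} the bracket is at least $\bar w_rh_r>0$. Hence $M_m(b)>0$, which contradicts \eqref{foc}. \epf

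\begin{theorem}\label{main}
Let $n\ge2$, and let $w$ be convex and non-decreasing. For every $\kappa>0$ and $0<\alpha\le1$, the stationary policy
\[
\delta_j^*=\frac{jn\,\lambda_\alpha}{\tr\sum_{i=0}^{j-1}A^i(\hat P-\bar P)(A^i)'},\qquad j\ge1,
\]
solves Problem 1, and the optimal cost is the root $\lambda_\alpha$ of \eqref{root}. For $\alpha<1$, every optimal policy almost surely selects $\delta^*$ in every cycle.
\end{theorem}

\pf Let $\alpha<1$ and $\lambda=\lambda_\alpha$. The terms of $V_T$ are bounded above by $\lambda$, so we may rearrange to get
\[
G_\lambda(\delta)=(1-\alpha)\sum_{T\ge1}\alpha^TV_T(\delta).
\]
By Lemma \ref{finite} and \eqref{root}, $\lambda+G_\lambda(\delta)\le\kappa$ for every sequence $\delta$, with equality only at $\delta^*$. Lemma \ref{renewal} gives optimality and uniqueness. Inequality \eqref{abel} now holds for all policies, which settles $\alpha=1$. \epf

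The price and the discount factor thus set only the scale of the optimal thresholds. Their shape, $\delta_j^*/\delta_1^*=w_0/\bar w_j$, is determined by the system.

\begin{remark}\label{convexity}
We have $n(w_{i+2}-2w_{i+1}+w_i)=\tr\big((A^iK)'\,W\,A^iK\big)$, where
\[
W=(A^2)'A^2-2A'A+I .
\]
So $w$ is convex, for any sensor and any noise covariances, if $W$ is positive semidefinite. This holds for normal $A$, where $W=(A'A-I)^2$. It also holds if $(A-I)^2=0$, as for double integrators on any number of axes, where $W=2(A-I)'(A-I)$.
\end{remark}

\subsection{A necessary condition}

\begin{theorem}\label{necessary}
Let $n\ge1$, $\kappa>0$ and $0<\alpha<1$. If $\bar w$ is not non-decreasing, then some stationary policy costs strictly less than the infimum over monotone policies. In particular, this is so whenever $A$ is Schur stable.
\end{theorem}

\pf The non-increasing sequences form a compact set in the product topology. In \eqref{ratio}, the numerator is lower semicontinuous and the denominator is continuous and bounded. So some non-increasing $\delta$ minimizes \eqref{ratio} on this set, with a value $\lambda\in(0,\kappa]$. By Lemma \ref{renewal}, $\lambda$ is the least cost of any monotone policy.

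Suppose that no stationary policy costs less. Then $\delta$ maximizes $G_\lambda$ over all sequences. We show that this forces $\bar w_j\delta_j=\lambda$ for all $j$, so that $\bar w$ is non-decreasing.

A path with $u_1>\lambda/((1-\alpha)w_0)$ that passes the first test has negative total gain. Hence $\delta_1$, and with it every entry, is finite. Raising a first zero entry slightly would increase $G_\lambda$, so every entry is positive.

The function $\bar y_j(v)=\E[Y_j\,|\,S_j=v,B_{j-1}]$ is continuous, and $\bar y_j(\delta_j)=\bar w_j\delta_j$ because $\delta$ is non-increasing. If $\delta_j$ is raised by $h$, the added paths fail the next test. So maximality gives
\[
\int_{\delta_j}^{\delta_j+h}f_j(v)\big(\lambda-\bar y_j(v)\big)\,dv\le0 .
\]
If $\delta_j$ is lowered by $h$, the removed paths would have passed the next test with probability at most $\Pr(\chi_n^2\le h)$, and would have gained at most $\lambda$ in each later step. So maximality also gives
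\[
\int_{\delta_j-h}^{\delta_j}f_j(v)\Big(\lambda-\bar y_j(v)+\frac{\lambda}{1-\alpha}\Pr(\chi^2_n\le h)\Big)\,dv\ge0 .
\]
Dividing by $h$ and letting $h\downarrow0$, we obtain $\bar w_j\delta_j=\lambda$.

Finally, if $A$ is Schur stable, then $\bar w_j\to0$ while $\bar w_1>0$. \epf

\begin{corollary}\label{iff}
Let $n\ge2$, $\kappa>0$ and $0<\alpha<1$, and let $w$ be convex. A monotone policy solves Problem 1 if and only if
\[
\tr(A\Sigma A')\ge\tr(\Sigma).
\]
\end{corollary}

\pf The condition says that $w_1\ge w_0$. If it holds, the convex sequence $w$ is non-decreasing, and Theorem \ref{main} applies. Otherwise $\bar w_2<\bar w_1$, and Theorem \ref{necessary} applies. \epf

\subsection{Neither convexity nor the dimension condition can be dropped}

We first check that the weights used below come from actual systems.

\begin{lemma}\label{realize}
Let $w_0,\dots,w_{N-1}$ be positive, and let $w_i=2w_{i-1}$ for $i\ge N$. For every $n\ge1$ there is a system satisfying Assumptions \ref{a1} and \ref{a2}, with $Q>0$ and innovation dimension $n$, whose weights are $w$.
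\end{lemma}

\pf Taking $n$ independent copies of a system leaves \eqref{weights} unchanged, so let $n=1$. In the standard basis of $\mathbb{R}^N$ put
\[
K=\sqrt{w_0}\,e_1,\qquad Ae_i=\sqrt{w_i/w_{i-1}}\,e_{i+1}\quad(i<N),\qquad Ae_N=\sqrt2\,e_N .
\]
Then $\|A^iK\|^2=w_i$ for all $i$, and $(A,K)$ is controllable. Choose a row $Z$ such that $A+KZ$ is Schur stable, and $X>0$ with $(A+KZ)X(A+KZ)'<X$. Then $AXA'-X$ is negative definite on the kernel of $K'$. Hence $AXA'-X<cKK'$ for large $c$, and $P=X/c$ lies in the open set
\[
\{P>0:\ APA'<P+KK'\}.
\]
The matrix $A$ is cyclic, so the rows $C$ with $(A,C)$ observable are dense. The map $P\mapsto K'P^{-1}$ is open. We can therefore choose $\bar P$ in the above set so that $(A,C)$ is observable for $C=K'\bar P^{-1}$. Put
\[
\hat P=\bar P+KK',\qquad Q=\hat P-A\bar PA'>0,\qquad R=1+K'\bar P^{-1}K .
\]
The matrix inversion lemma gives $\bar P^{-1}=\hat P^{-1}+C'R^{-1}C$. So $\hat P$ and $\bar P$ are the steady-state covariances, and $\Sigma=KK'$. \epf

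\begin{theorem}\label{counter}
Fix $0<\alpha\le1$. In each of the following cases there are a system and a price $\kappa$ for which a stationary policy costs strictly less than the best monotone policy:

1) $n\ge1$ is arbitrary and $w$ is non-decreasing;

2) $n=1$ and $w$ is convex and increasing.
\end{theorem}

\pf Both examples omit one test. Take $m\ge2$, $0<\varepsilon<1$ and $M\ge m+1$. Put $w_0=\varepsilon$ and $w_{m+1+i}=2^iM$ for $i\ge0$. For $1\le i\le m$, put $w_i=1$ in case 1) and $w_i=i$ in case 2). These weights have the stated properties, and Lemma \ref{realize} realizes them.

Given $\lambda>0$, define $\kappa$ by \eqref{root}. By Proposition \ref{mono}, the best monotone policy $\delta^*$ costs $\lambda$. By Lemma \ref{renewal}, it suffices to find a sequence $\delta$ with bounded cycle length and $G_\lambda(\delta)>G_\lambda(\delta^*)$.

Let $\tilde w=(w_1+\dots+w_m)/m$, and set
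\[
\delta_j=\delta^*_j\ \ (j<m),\qquad
\delta_m=b:=\frac{(1+\alpha)\lambda}{\bar w_m+\alpha\tilde w},\qquad
\delta_{m+1}=\infty,\qquad \delta_j=0\ \ (j\ge m+2).
\]
Since $\tilde w\ge\bar w_m$, we have $b\le\delta_m^*$. So $B_m=B_{m+1}=\{S_m\le b\}$. Also $\E[Y_{m+1}|S_m]=\tilde wS_m+n\varepsilon$.

The first $m-1$ terms of $G_\lambda(\delta)$ and $G_\lambda(\delta^*)$ agree. The terms of $G_\lambda(\delta^*)$ with $j\ge m+2$ sum to at most $\lambda\sum_j\Pr(S_j\le(m+2)\lambda/M)$. Hence, as $\varepsilon\to0$ and $M\to\infty$, the quantity $\alpha^{-m}(G_\lambda(\delta)-G_\lambda(\delta^*))$ tends to
\begin{equation}\label{Delta}
\Delta=\E\big((1+\alpha)\lambda-(\bar w_m+\alpha\tilde w)S_m\big)^+-\E(\lambda-\bar w_mS_m)^+-\alpha\,\E(\lambda-\bar w_{m+1}S_{m+1})^+ .
\end{equation}
From here on, $\bar w_m$, $\bar w_{m+1}$ and $b$ are evaluated at $\varepsilon=0$, so that $\bar w_{m+1}=m\tilde w/(m+1)$. It remains to choose $m$ and $\lambda$ with $\Delta>0$.

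1) Here $\bar w_m=(m-1)/m$ and $\tilde w=1$. Use $a^+=a+(-a)^+$ in \eqref{Delta}. The linear parts cancel, which leaves
\[
\Delta=(\bar w_m+\alpha)\,\E(S_m-b)^+-\bar w_m\E\Big(S_m-\frac{m\lambda}{m-1}\Big)^+-\alpha\bar w_{m+1}\E\Big(S_{m+1}-\frac{(m+1)\lambda}m\Big)^+ .
\]
Choose $m>1/\alpha$. Then
\[
\frac b\lambda=1+\frac1{(1+\alpha)m-1}<\frac{m+1}m<\frac m{m-1}.
\]
For fixed $j$ we have $\log\E(S_j-v)^+\sim-v/2$ as $v\to\infty$. So the first term dominates, and $\Delta>0$ for large $\lambda$.

2) Here $\bar w_m=(m-1)/2$ and $\tilde w=(m+1)/2$. For fixed $c>0$ and $a\downarrow0$, we have $\E(a-c\chi^2_j)^+\sim C_j\,a\,(a/c)^{j/2}$, where $C_j>0$ depends only on $j$. As $\lambda\downarrow0$, the third term of \eqref{Delta} is therefore negligible relative to the second. The ratio of the first term to the second tends to
\[
(1+\alpha)\Big(1+\frac{2\alpha}{(1+\alpha)(m-1)}\Big)^{-m/2}.
\]
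As $m\to\infty$ this converges to $(1+\alpha)e^{-\alpha/(1+\alpha)}$, which exceeds $1$. So $\Delta>0$ for a large $m$ and a small $\lambda$. \epf

\section{Illustrative example}

The example in \cite{source} has
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
C=\begin{bmatrix}1&1\\0&1.3\end{bmatrix},\qquad Q=5I_2,\qquad R=2I_2 ,
\]
so $n=2$. The identity $\Sigma=A\bar PA'+Q-\bar P$ gives $\Sigma_{22}=5$ and $\Sigma_{12}=\bar P_{22}>0$. Hence
\[
w_i=\tfrac12\tr(\Sigma)+\bar P_{22}\,i+\tfrac52\,i^2\approx4.773+0.877\,i+2.5\,i^2 .
\]
This sequence is convex and increasing, and Theorem \ref{main} applies.

Table \ref{tab} lists the optimal thresholds for $\alpha=0.999$. The numbers in parentheses were obtained in \cite[Table I]{source} by value iteration on a grid of spacing $0.1$; their column $\tau^+$ corresponds to $j=\tau^++1$. We omit their last column, which lies at the truncation boundary of the MDP. Each of the eighteen remaining entries equals \eqref{star} rounded to the grid. By Theorem \ref{main}, allowing the thresholds to increase would bring no improvement in this example.

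\begin{table}[!ht]
\caption{Optimal thresholds, with the MDP values of \cite{source} in parentheses}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\kappa$&$\lambda_\alpha$&$\delta_1^*$&$\delta_2^*$&$\delta_3^*$&$\delta_4^*$&$\delta_5^*$&$\delta_6^*$\\\hline
5&4.15&0.87 (0.9)&0.64 (0.6)&0.42 (0.4)&0.28 (0.3)&0.19 (0.2)&0.14 (0.1)\\\hline
20&12.82&2.69 (2.7)&1.98 (2.0)&1.31 (1.3)&0.86 (0.9)&0.60 (0.6)&0.43 (0.4)\\\hline
35&19.57&4.10 (4.1)&3.03 (3.0)&1.99 (2.0)&1.32 (1.3)&0.91 (0.9)&0.66 (0.7)\\\hline
\end{tabular}
\end{table}

\section{Summary and conclusions}

We studied whether the thresholds of the cumulative innovation scheme may be taken non-increasing without loss. For innovation dimension at least two and convex weights, this is so for the discounted cost exactly when $\tr(A\Sigma A')\ge\tr(\Sigma)$. In that case the optimal threshold, for discounted or average cost, is inversely proportional to the running mean of the weights, and one scalar equation replaces the MDP. For Schur stable systems the restriction always increases the optimal discounted cost. It can also increase the cost when the weights grow, if they are not convex or if the innovation is one-dimensional. Our results do not decide the case of an unstable first-order system, where $n=1$ and the weights are geometric. Nor do they identify the optimal thresholds when the restriction is costly.

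\end{document}
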